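\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsfonts,amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbf{R}}

\title{On a Short Proof of Linear Convergence for\\ Relaxed $\ell$-Minimal Gradient Descent Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
MacDonald, Murray and Tappenden established two linear rates for the function values of the Relaxed $\ell$-Minimal Gradient Descent methods on a strongly convex quadratic. Their proof uses the Kantorovich inequality and a moment inequality obtained by induction on $\ell$. This paper derives both rates, with the same constants, by taking weighted sums of one scalar identity. The only result quoted is the spectral theorem, and the argument covers every real $\ell\geq0$. As a by-product, the best one-step rate valid for the whole family is determined, and a question about two-step rates is answered.
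\end{abstract}

\paragraph{Keywords.} Steepest descent; minimal gradient method; relaxation; linear convergence; quadratic optimization.

\section{Introduction}

This work concerns the speed at which gradient methods solve
\begin{equation}\label{f}
\min_{x\in\R^n} f(x),\qquad f(x)=\tfrac12x^TAx-x^Tb,
\end{equation}
where $A$ is symmetric positive definite with condition number $\kappa$. The minimizer is $x^*=A^{-1}b$ and the optimal value is $f^*=f(x^*)$.

Cauchy's Steepest Descent (SD) method moves along the negative gradient as far as is needed to minimize $f$. Kantorovich \cite{Kantorovich} showed, by means of the inequality now named after him, that each such step multiplies $f-f^*$ by at most $(\kappa-1)^2/(\kappa+1)^2$. Akaike \cite{Akaike} later analyzed SD as a transformation of weights placed on the eigenvalues of $A$, a viewpoint that is also adopted here.

One may instead choose the step to minimize the gradient in some weighted norm. Pronzato, Wynn and Zhigljavsky \cite{PWZ} studied the resulting class of methods. They showed that each member obeys the Kantorovich bound in its own norm, and that its asymptotic rate does not depend on the norm in which it is measured. Another variation is to multiply the step by a relaxation parameter in $(0,2)$, as Raydan and Svaiter \cite{RS} did for SD.

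MacDonald, Murray and Tappenden \cite{MMT} gave a non-asymptotic theory for a family that combines these two variations. Their main result \cite[Theorem~10]{MMT} consists of two linear rates for the function values, called Rates I and II. For Rate I they compare the step size with that of SD, by an induction that applies the Cauchy--Schwarz inequality at each stage. For Rate II they first use the Kantorovich inequality to obtain a contraction in a weighted norm \cite[Theorem~8]{MMT}. That contraction has since been used by Chehab, Kemlin, Raydan and Saad \cite{CKRS} to justify their acceleration schemes. We know of no other proof of the full theorem. The aim of this work is to give a shorter one that is also self-contained.

\subsection{Notation and Preliminaries}

\begin{assumption}\label{spd}
The matrix $A$ is symmetric, with eigenvalues $\lambda_1\geq\dots\geq\lambda_n>0$.
\end{assumption}

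Let $v_1,\dots,v_n$ be corresponding orthonormal eigenvectors. Real powers of $A$ are defined by $A^sv_i=\lambda_i^sv_i$, and $\|z\|_{A^s}^2=z^TA^sz$. For $\omega\in(0,2)$, put
\[
\kappa=\frac{\lambda_1}{\lambda_n},\qquad
\rho=\frac{\lambda_1-\lambda_n}{\lambda_1+\lambda_n},\qquad
\theta=\omega(2-\omega)\in(0,1],
\]
and
\begin{equation}\label{c}
c(\omega)=1-\omega(2-\omega)\frac{4\lambda_1\lambda_n}{(\lambda_1+\lambda_n)^2}=1-\theta(1-\rho^2)\in[0,1).
\end{equation}

\subsection{Outline}

Section~\ref{sec:family} recalls the methods and lists the contributions. Section~\ref{sec:conv} contains the entire proof of the main theorem. Section~\ref{sec:sharp}, on which that proof does not depend, examines how far the rates can be improved.

\section{The family of relaxed methods}\label{sec:family}

The following is \cite[Definition~7]{MMT}, except that $2\ell$ need not be an integer.

\begin{definition}[Relaxed $\ell$-Minimal Gradient Descent ($\ell$-MGD)]\label{def}
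Fix a real number $\ell\geq0$, a parameter $\omega\in(0,2)$ and a point $x_0\in\R^n$. For $k\geq0$, let $g_k=Ax_k-b$ and set
\begin{equation}\label{step}
x_{k+1}=x_k-\omega\alpha_kg_k,\qquad
\alpha_k=\frac{g_k^TA^{2\ell}g_k}{g_k^TA^{2\ell+1}g_k}.
\end{equation}
If $g_k=0$, then $x_{k+1}=x_k=x^*$.
\end{definition}

The choice $\ell=0$ gives the SD step size $\alpha_k^{\rm SD}=g_k^Tg_k/g_k^TAg_k$, and $\ell=1/2$ gives that of the Minimal Gradient method.

\subsection{Contributions}

\begin{enumerate}
\item \emph{A simpler proof.} Rates I and II (Theorem~\ref{thm:main}), together with the weighted norm contraction (Theorem~\ref{thm:norm}), are derived from the identity \eqref{id}. The proof does not invoke the Kantorovich or Cauchy--Schwarz inequalities.
\item \emph{Real exponents.} There is no induction on $\ell$, so the restriction to half-integers disappears.
\item \emph{Sharpness.} The same ingredients yield the best one-step rate that is independent of $\ell$ (Theorem~\ref{thm:sharp}). The two-step question raised in \cite{MMT} is answered in Section~\ref{sec:two}.
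\end{enumerate}

Two devices in the proof are classical. The first is to compare an exact line search with the fixed step $2/(\lambda_1+\lambda_n)$ of Richardson's iteration, which is a textbook route to the rate of SD; see, for example, \cite{Hackbusch}. The second is the sign argument behind Chebyshev's sum inequality \cite[Section~2.17]{HLP}, which appears in \eqref{sign}. The contribution here is the arrangement that lets them, through one identity, cover every $\ell$ and $\omega$.

\section{Convergence Properties}\label{sec:conv}

Consider one iteration $k$. All one-step bounds below are trivial if $g_k=0$, so suppose that $g_k\neq0$, and define
\[
w_i=\frac{(v_i^Tg_k)^2}{2\lambda_i}\geq0,\qquad u_i=\alpha_k\lambda_i>0.
\]
Since $f(x_k)-f^*=\frac12g_k^TA^{-1}g_k$, the two quantities of interest are
\begin{equation}\label{sums}
f(x_k)-f^*=\sum_iw_i
\qquad\text{and}\qquad
V_k:=\tfrac12\|g_k\|_{A^{2\ell-1}}^2=\sum_i\lambda_i^{2\ell}w_i.
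\end{equation}
Because $g_{k+1}=(I-\omega\alpha_kA)g_k$, \emph{the iteration multiplies each $w_i$ by $(1-\omega u_i)^2$}. The definition of $\alpha_k$ says that $\sum_i\lambda_i^{2\ell+1}w_i(u_i-1)=0$ or, after multiplying by $\alpha_k^{2\ell+1}$, that
\begin{equation}\label{zero}
\sum_iw_i\,u_i^{2\ell+1}(u_i-1)=0.
\end{equation}
Both proofs combine \eqref{zero} with the identity
\begin{equation}\label{id}
(1-tu)^2=1-t(2-t)\,u+t^2\,u(u-1),\qquad t,u\in\R.
\end{equation}

\subsection{Convergence in the weighted norm}

\begin{theorem}\label{thm:norm}
Under Assumption~\ref{spd}, the iterates of Definition~\ref{def} satisfy $V_{k+1}\leq c(\omega)V_k$ for all $k\geq0$.
\end{theorem}

\begin{proof}
Put $u=u_i$ in \eqref{id}, multiply by $\lambda_i^{2\ell}w_i=\alpha_k^{-2\ell}u_i^{2\ell}w_i$, and sum. The last term vanishes by \eqref{zero}, so for every real $t$,
\begin{equation}\label{parabola}
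\sum_i\lambda_i^{2\ell}w_i(1-tu_i)^2=V_k-t(2-t)D,
\qquad\text{where } D=\sum_i\lambda_i^{2\ell}w_iu_i\geq0.
\end{equation}
For $t=2/(u_1+u_n)$ every $|1-tu_i|$ is at most $\rho$, so the left side is at most $\rho^2V_k$. The right side is at least $V_k-D$, because $t(2-t)\leq1$. Hence $D\geq(1-\rho^2)V_k$. Now $t=\omega$ gives $V_{k+1}=V_k-\theta D\leq c(\omega)V_k$.
\end{proof}

Since $2V_k=\|x_k-x^*\|_{A^{2\ell+1}}^2=\|A^\ell g_k\|_{A^{-1}}^2$, this recovers all three bounds in \cite[Theorem~8]{MMT}.

\subsection{Convergence of the function values}

For $\ell\in\{0,\frac12,1,\frac32,\dots\}$, the next statement is exactly \cite[Theorem~10]{MMT}.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{spd}, for every real $\ell\geq0$, every $\omega\in(0,2)$ and every $x_0\in\R^n$, the iterates of Definition~\ref{def} satisfy the following for all $k\geq0$.
\begin{enumerate}
\item Rate I:
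\[
f(x_k)-f^*\leq\left(1-\frac{\omega(2-\omega)}{\kappa}\right)^k(f(x_0)-f^*).
\]
\item Rate II:
\[
f(x_k)-f^*\leq\kappa^{2\ell}\,c(\omega)^k\,(f(x_0)-f^*).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{zero}, the $u_i$ cannot all be less than $1$. Thus $u_1\geq1$, and so every $u_i\geq1/\kappa$. Also,
\begin{equation}\label{sign}
u(u-1)\leq u^{2\ell+1}(u-1)\qquad\text{for }u>0,
\end{equation}
because $u^{2\ell}-1$ and $u-1$ never have opposite signs. Therefore \eqref{id} with $t=\omega$ gives
\[
(1-\omega u_i)^2\leq1-\frac{\theta}{\kappa}+\omega^2u_i^{2\ell+1}(u_i-1).
\]
Multiply by $w_i$ and sum. The last term vanishes by \eqref{zero}, leaving $f(x_{k+1})-f^*\leq(1-\theta/\kappa)(f(x_k)-f^*)$. Rate I follows.

Rate II follows from \eqref{sums} and Theorem~\ref{thm:norm}:
\[
\lambda_n^{2\ell}(f(x_k)-f^*)\leq V_k\leq c(\omega)^kV_0\leq c(\omega)^k\lambda_1^{2\ell}(f(x_0)-f^*).\qedhere
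\]
\end{proof}

\begin{remark}
There are three savings relative to \cite{MMT}. The scalar inequality \eqref{sign} replaces the moment inequality and the induction in \cite[Appendix~B]{MMT}. The identity \eqref{id} replaces two separate calculations with quotients of norms. Finally, using \eqref{parabola} at a second value of $t$ replaces the appeal to the Kantorovich inequality. That inequality is the case $\ell=0$, $\omega=1$, $k=1$ of Rate II, so it is a consequence of the argument above.
\end{remark}

\section{Sharpness of the rates}\label{sec:sharp}

\subsection{The best one-step rate for the family}

Rate I does not depend on $\ell$, and it is natural to ask for the best rate with this property.

\begin{theorem}\label{thm:sharp}
Under the hypotheses of Theorem~\ref{thm:main}, for all $k\geq0$,
\[
f(x_{k+1})-f^*\leq r(\omega)\,(f(x_k)-f^*),\qquad
r(\omega):=\max\left\{\left(1-\frac{\omega}{\kappa}\right)^2,\;c(\omega)\right\}.
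\]
For any $A$ with $\kappa>1$, no smaller factor is valid for all $x_0$ and all $\ell\in\{0,\frac12,1,\dots\}$.
\end{theorem}

\begin{proof}
Suppose that $g_k\neq0$. It was shown above that $u_1\geq1$, that is, $\alpha_k\geq1/\lambda_1$. Moreover, \eqref{zero} and \eqref{sign} give
\[
\tfrac12\alpha_k\left(\alpha_kg_k^TAg_k-g_k^Tg_k\right)=\sum_iw_iu_i(u_i-1)\leq0,
\]
so $\alpha_k\leq\alpha_k^{\rm SD}$. The function
\[
h(\alpha)=f(x_k-\omega\alpha g_k)-f^*=\sum_iw_i(1-\omega\alpha\lambda_i)^2
\]
is convex, so it suffices to bound it at the two ends of $[1/\lambda_1,\alpha_k^{\rm SD}]$. Theorem~\ref{thm:norm}, applied with $\ell=0$ and starting point $x_k$, gives $h(\alpha_k^{\rm SD})\leq c(\omega)h(0)$. Since $\lambda_i/\lambda_1\in[1/\kappa,1]$ and $(1-\omega)^2=1-\theta\leq c(\omega)$,
\[
h(1/\lambda_1)\leq\max\{(1-\omega/\kappa)^2,(1-\omega)^2\}\,h(0)\leq r(\omega)h(0).
\]
This proves the bound.

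For sharpness, note that $g_0$ can be prescribed freely. If $\ell=0$ and $g_0=v_1+v_n$, then in \eqref{parabola} one has $D=2/(\lambda_1+\lambda_n)=(1-\rho^2)V_0$, so the factor $c(\omega)$ is attained. If $g_0=\delta v_1+v_n$ with $\delta>0$, then $\alpha_0\to1/\lambda_1$ as $\ell\to\infty$, and hence
\[
\frac{f(x_1)-f^*}{f(x_0)-f^*}\longrightarrow
\frac{\delta^2(1-\omega)^2+\kappa(1-\omega/\kappa)^2}{\delta^2+\kappa}.
\]
This limit tends to $(1-\omega/\kappa)^2$ as $\delta\to0$.
\end{proof}

Without relaxation, $r(1)=(1-1/\kappa)^2$, which is the square of the factor in Rate I.

\subsection{Two-step rates and a counterexample}\label{sec:two}

Let $\omega=1$. It is shown in \cite{MMT} that one step with $\ell\geq1/2$ can fail to reduce $f-f^*$ by the Kantorovich factor $c(1)=\rho^2$, and the conclusion of that work asks whether a two-step bound holds instead. The factor sought over two steps may be read as either $c(1)$ or $c(1)^2$.

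For $c(1)$ the answer is yes. From $(\kappa-1)(\kappa+1)\leq\kappa^2$ it follows that $r(1)\leq\rho$, so Theorem~\ref{thm:sharp} gives
\[
f(x_{k+2})-f^*\leq c(1)\,(f(x_k)-f^*)\qquad\text{for every }\ell\geq0.
\]
For $c(1)^2$ the answer is no, and the corresponding bound fails for any fixed number of steps.

\begin{example}
Fix $\ell>0$ and $k\geq1$. Let $A={\rm diag}(2,1,\epsilon)$ with $0<\epsilon<1$, and choose $x_0$ so that $g_0=(2^{-\ell},1,2)^T$. The recursion $g_{j+1}=(I-\alpha_jA)g_j$ also makes sense at $\epsilon=0$. There the third coordinate does not affect $\alpha_j$, because $\ell>0$. Every step size then equals $2/3$, and each step multiplies the first two coordinates by $-1/3$ and $1/3$. The denominators in \eqref{step} do not vanish, so by continuity $\alpha_j\to2/3$ as $\epsilon\downarrow0$ for each $j<k$.

Now $2(f(x_0)-f^*)\leq2+4/\epsilon$. Keeping only the third coordinate in $f(x_k)-f^*$ gives
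\[
\frac{f(x_k)-f^*}{f(x_0)-f^*}\geq\frac{\prod_{j<k}(1-\alpha_j\epsilon)^2}{1+\epsilon/2}
=1-\left(\frac{4k}{3}+\frac12\right)\epsilon+o(\epsilon).
\]
On the other hand, $c(1)^k=\left(\frac{2-\epsilon}{2+\epsilon}\right)^{2k}=1-2k\epsilon+o(\epsilon)$. Since $4k/3+1/2<2k$, it follows that $f(x_k)-f^*>c(1)^k(f(x_0)-f^*)$ for all sufficiently small $\epsilon$.
\end{example}

\section{Conclusion}

Both function value rates of \cite{MMT} follow from the step size equation \eqref{zero} and the identity \eqref{id}. When the identity is summed with the weights of the method's own norm, its last term vanishes, which leads to Rate II. When it is summed with the weights of $f-f^*$, that term is nonpositive, which gives Rate I. A convexity argument then sharpens Rate I to the best factor that is uniform over the family.

\paragraph{Future work.} Theorem~\ref{thm:sharp} is sharp for the family as a whole. The best one-step factor for a given $\ell>0$, and the best constant in place of $\kappa^{2\ell}$ in Rate II, are not determined here.

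\end{document}
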